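# The Limits of Adaptive Gaussian Elimination for Random Flat Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a point of $\mathbb F_2^n$ that avoids $\Delta n$ random flats of fixed codimension $k\ge2$. Such points exist up to $\Delta\approx 2^k\log 2$, and a single Gaussian elimination finds one when $\Delta<1$. We show that the geometry of the solution set changes at $\Delta=1$. Below this density it contains flats of linear dimension. Above it, every flat of dimension $d\le cn$ holds only $\mathrm{poly}(d)$ solutions.

We deduce an unconditional lower bound for algorithms that have unlimited computing power but see the instance only by solving linear systems to which each flat contributes equations. For $\Delta>1$, they fail with $cn/\log n$ adaptively chosen systems, each with $O(n)$ unknowns and $O(1)$ equations per flat. With $O(n)$ such systems they could read the whole instance. In the same model, Prange's algorithm is optimal for dense random max-XORSAT. With a budget of $n^c$ systems, this optimality extends to every fixed predicate over every fixed prime field. These are bounds in an oracle model, not bounds on running time.

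## 1 Introduction

In many random constraint satisfaction problems, solutions exist at densities far above those at which any known efficient algorithm finds them. The most successful explanations of this gap are geometric. The solution set shatters into distant clusters [AC08], or its pairwise distances miss an interval [GS17, Gam21]. The second phenomenon, the overlap gap property, rules out algorithms whose output moves little when the input is perturbed. It locates the algorithmic threshold of random $k$-SAT up to a constant factor within that class [BH21], and that of some spin glasses exactly [HS22].

Gaussian elimination is the standard exception. It is not stable, and it solves random XORSAT throughout the clustered phase [IKKM15]. These theories therefore say little about problems whose best known algorithm is itself linear algebra. A basic example is to satisfy as many as possible of a set of dense random linear constraints. The method of Prange [Pra62] enforces about $n$ linear equations and leaves the rest to chance. The difficulty of doing better is assumed in code-based signatures [DST19], and the method is a classical benchmark for decoded quantum interferometry [JSW+24]. Worst-case inapproximability results [Hås01, KSE26] do not apply to random instances of fixed density.

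Berthet and Ellenberg [BE19] introduced a convenient problem of this kind. In $k$-FLAT, each constraint excludes a flat (an affine subspace) of codimension $k$ in $\mathbb F_2^n$. They found its satisfiability threshold $\Delta_k\approx2^k\log2$ and gave a test for planted solutions that relies on linear algebra. They also suggested that properties of the solution set, such as shattering, might explain the computational behavior of the problem.

We pursue this suggestion for the search problem. Hamming geometry does not locate the difficulty here. At every density below $\Delta_k$, most solutions are isolated, including at the densities where elimination succeeds. The model is invariant under the affine group, which suggests counting solutions in flats instead of balls.

We show that this count has a sharp transition, exactly at the value reached by Prange's algorithm. The points of slightly smaller value fill flats of linear dimension. The points of slightly larger value form a *subspace evasive* set, in the terminology of [DL12]: no flat of dimension $d\le cn$ contains many of them. The bound is $\mathrm{poly}(d)$ for $k$-FLAT and max-XORSAT. It is $\exp(O(d^{1-\gamma}))$, with $\gamma>0$, for an arbitrary fixed predicate over a fixed prime field.

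We then prove that evasiveness is an obstacle to linear algebra. We consider algorithms that access the instance through a solver for linear systems and are otherwise unrestricted. Take systems with $O(n)$ unknowns and $O(1)$ equations per constraint. For $k$-FLAT and max-XORSAT, $cn/\log n$ adaptive calls improve the value obtained by one call by less than any prescribed $\varepsilon>0$, where $c$ depends on $\varepsilon$. The number of calls is optimal up to the logarithm. For general predicates, the same holds with $n^c$ calls. In particular, the threshold of these algorithms for $k$-FLAT is $\Delta=1$, whatever the value of $k$. We know of no earlier lower bound for these search problems that allows exact, adaptive solution of linear systems.

Several ideas in the proofs come from other settings. Counting the codewords of a low-dimensional space that agree with a received word is a standard step in list decoding over large alphabets [KRSW18]. Union bounds over configurations of codewords are used in [MRR+20]. Here the alphabet is fixed, the lists are exponentially long, and the configurations have up to linear size. Relating Fourier moments to linear dependencies in a random sample goes back to [BK12, Blo16]. For general predicates we combine the flattening method of [BG08] with the polynomial Freiman–Ruzsa theorem [GGMT24]. The passage to algorithms uses asymmetric communication [MNSW98], and tracks the moment at which a point becomes likely, in the spirit of [GRT18].

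Section 2 describes the problems and the algorithms, and Section 3 recalls what one elimination achieves. Section 4 establishes the geometric transition. Section 5 derives a communication lower bound from it, and Section 6 applies this bound to algorithms. The proofs are collected in the appendix.

## 2 Problem description

### 2.1 Random linear constraints

Fix a prime $p$, an integer $k\ge1$ and a function $f:\mathbb F_p^k\to[0,1]$, called the predicate. An instance $g=(g_1,\dots,g_m)$ consists of independent, uniformly random affine maps $g_j:\mathbb F_p^n\to\mathbb F_p^k$, called constraints. The goal is to make
$$\mathrm{val}_g(x)=\frac1m\sum_{j=1}^m f(g_j(x))$$
as large as possible.

The *flat case* is $p=2$ and $f(y)=\mathbf 1\{y\ne0\}$. A point then has value $1$ exactly when it avoids all the flats $V_j=g_j^{-1}(0)$. Except with probability $m2^{k-n}$, all the $g_j$ are onto, and the $V_j$ are then uniform flats of codimension $k$, as in the $k$-FLAT model of [BE19]. The flat case with $k=1$ is dense max-XORSAT. For general $p$, taking $k=1$ and $f$ the indicator of a subset of $\mathbb F_p$ gives max-LINSAT.

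We also fix $\Delta>0$ and $\varepsilon\in(0,1)$. Unless stated otherwise, $m$ is any integer in $[\Delta n/2,2\Delta n]$ and $n$ is sufficiently large. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $p,k,f,\Delta,\varepsilon$. Logarithms are natural. We write $f_0$ for the mean of $f$.

**Remark 1.** A uniformly random affine map takes independent uniform values at affinely independent points. By Hoeffding's inequality, $r$ given affinely independent points all have value at least $f_0+\varepsilon$ with probability at most $e^{-2\varepsilon^2mr}$.

### 2.2 Elimination algorithms

An *elimination algorithm* is randomized and computationally unbounded, and it accesses the instance only through a sequence of calls. For each call, it uses all previous answers to choose integers $N,s\ge1$. It also chooses, for every $j$, an arbitrary function that turns $g_j$ into a contribution. There are three kinds of calls.

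- **Solve.** Each constraint contributes $s$ affine equations, possibly trivial, in $N$ unknowns over $\mathbb F_p$. The algorithm may add any equations of its own. The answer is a uniformly random solution, or the statement that there is none.
- **Combine.** Each constraint contributes $s$ vectors of $\mathbb F_p^N$, and the algorithm supplies a target. The answer is a uniformly random list of $sm$ coefficients that expresses the target as a combination of these vectors, or the statement that there is none.
- **Add.** Each constraint contributes an element of an abelian group of order at most $p^N$, and $s=1$. The answer is the sum.

A call costs $s(N+n)$. The *cost* $W$ of the algorithm is the largest total cost of an execution. The output is an arbitrary function of the answers and the random coins.

The unknowns need not be the coordinates of $x$, and the contributions need not be linear in $g_j$. At cost $O(n)$, a Solve call can evaluate every constraint at a known point, or force any chosen constraints into any chosen flats of $\mathbb F_p^k$. Combine calls find linear dependencies between constraints. Add calls compute gradients or votes to finite precision.

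One Solve call with $N=m$ and $s=1$ reads one coefficient of every constraint. Hence cost $O(n^2)$ is enough to read the instance and output an optimal point.

## 3 Polynomial-time search

For $0\le r\le k$, let $f_r$ be the largest mean of $f$ over a flat of codimension $r$ in $\mathbb F_p^k$. Spending $r$ linear equations on a constraint raises its expected value to $f_r$. For $\rho\ge0$, define
$$\varphi(\rho)=\max\Big\{\sum_{r=0}^k w_rf_r\;:\;w_r\ge0,\ \sum_r w_r=1,\ \sum_r rw_r\le\rho\Big\}.$$
This function is concave and nondecreasing, with $\varphi(0)=f_0$ and $\varphi(\rho)\le f_0+\rho$. It is therefore $1$-Lipschitz. We call $\varphi(n/m)$ the *Prange value*. In the flat case,
$$\varphi(\rho)=1-2^{-k}(1-\rho)_+ .$$
The following is the usual analysis of Prange's algorithm.

**Proposition 2.** *With probability at least $1-e^{-cn}$, one Solve call of cost $O(n)$ finds a point of value at least $\varphi(n/m)-\varepsilon$, and the set of such points contains a flat of dimension $\lfloor cn\rfloor$. In the flat case with $m\le n$, with probability at least $1-2^{m-n}$, one such call finds a point of value $1$, and these points contain a flat of dimension $n-m$.*

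The Prange value can be far from the optimum. For max-XORSAT with $m=2n$ it is $3/4$, while the optimum is about $0.89$.

## 4 Evasiveness threshold

We now study the points that exceed the Prange value,
$$G=G_\varepsilon(g)=\{x\in\mathbb F_p^n:\ \mathrm{val}_g(x)\ge\varphi(n/m)+\varepsilon\}.$$

### 4.1 Costly configurations

Consider a fixed flat of dimension $d$. A random constraint maps it into a given flat of codimension $r$ with probability about $p^{-dr}$. Gaining value on a whole flat thus has a price that is measured in linear equations. We isolate the configurations for which the same accounting holds.

A multiset $\Sigma$ in $\mathbb F_p^d$ is *$\zeta$-costly* if there is a function $\rho\ge0$ on the affine maps $h:\mathbb F_p^d\to\mathbb F_p^k$ such that
$$\frac1{|\Sigma|}\sum_{x\in\Sigma}f(h(x))\le\varphi(\rho(h))+\zeta\quad\text{for every }h,\tag{1}$$
$$\mathbf E\,p^{d\rho(h)}\le p^{\zeta d}\quad\text{for uniformly random }h.\tag{2}$$
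A *copy* of $\Sigma$ is its image under an injective affine map. There are about $p^{dn}$ copies in $\mathbb F_p^n$, which pays for only $n$ equations in total.

**Lemma 3.** *For every integer $K\ge1$ there are constants $d_0,c_0>0$ such that the following holds with probability at least $1-p^{-n}$. For all $d_0\le d\le c_0n$, the set $G$ contains no copy of an $(\varepsilon/4)$-costly multiset of $Kd$ points in $\mathbb F_p^d$.*

It remains to find costly multisets inside arbitrary sets. These sets may be too sparse to contain even a plane.

### 4.2 The flat case

**Lemma 4.** *Consider the flat case. For every $\zeta>0$ there is an integer $K$ such that, for every sufficiently large $C_0$, the following holds. If $S\subset\mathbb F_2^D$ and $|S|>(D+2)^{C_0}$, then for some $C_0\le d\le D$, the set $S$ contains a copy of a $\zeta$-costly multiset of $Kd$ points in $\mathbb F_2^d$.*

The proof passes to a subset in which almost $d$ random points are nearly independent. A random affine form then has bias $\beta$ on this subset with probability at most about $(1+\beta)^{-d}$. The inequality $1+\beta\ge2^\beta$ on $[0,1]$ says that a partial bias is never cheaper than the corresponding fraction of an exact equation.

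### 4.3 General predicates

For other predicates we need to know that any constant bias is almost as unlikely as an exact equation. Say that a random variable $X$ in $\mathbb F_p^d$, or its law, is *$\kappa$-spread* if
$$\mathbf P(X\in F)\le p^{-\kappa\,\mathrm{codim}F}\quad\text{for every flat }F.$$
The polynomial Freiman–Ruzsa theorem implies that summation improves this property quickly.

**Lemma 5.** *There is $B\ge2$, depending only on $p$, with the following property. Let $\kappa,\delta\in(0,1)$ and let $X$ be $\kappa$-spread. For some $r\le(2/(\kappa\delta))^B$, the sum of $r$ independent copies of $X$ is $(1-\delta)$-spread.*

This bounds the number of large Fourier coefficients of $X$, and leads to the next statement.

**Lemma 6.** *Let $\gamma=1/(2B)$. The conclusion of Lemma 4 holds over $\mathbb F_p$, for every predicate, under the hypothesis $|S|>p^{C_0(D+2)^{1-\gamma}}$.*

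Applying Lemmas 4 and 6 with $\zeta=\varepsilon/4$ and $C_0\ge d_0$, and then Lemma 3, gives our geometric result.

**Theorem 7.** *There are constants $c_0,C_0>0$ such that, with probability at least $1-p^{-n}$, every flat of dimension $d\le c_0n$ contains at most $M(d)$ points of $G$, where*
$$M(d)=\begin{cases}(d+2)^{C_0}&\text{in the flat case,}\\ p^{C_0(d+2)^{1-\gamma}}&\text{in general.}\end{cases}$$

By Proposition 2, the corresponding count is $p^d$ when $\varepsilon$ is replaced by $-\varepsilon$ and $d\le cn$. For $k$-FLAT, the largest number of solutions in a flat of dimension $d\le cn$ thus falls from $2^d$ to $\mathrm{poly}(d)$ as $\Delta$ crosses $1$. The total number of solutions remains exponential up to $\Delta_k$.

## 5 Search with limited communication

A flat of good points has a short description and offers many alternatives, so a few more constraints can be accommodated within it. We show that beyond the Prange value no short description does this, linear or not, and that interaction does not help.

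Alice holds an instance $g$ with $m$ constraints. Bob holds an independent instance $g'$ with $t$ constraints. They must agree on a point of $G\cap G'$, where
$$G'=\{x:\ \mathrm{val}_{g'}(x)\ge f_0+\varepsilon\}.$$
They may use random coins and any number of rounds. In every execution, Alice sends at most $a$ bits and Bob at most $b$ bits. The output is a function of the messages and the public coins. Put
$$d=\Big\lceil\frac{a+3n\log p}{\varepsilon^2m}\Big\rceil,$$
and let $\mathcal E$ be the event of Theorem 7, which depends only on $g$. The next two lemmas limit what each player can reveal.

**Lemma 8.** *Assume $d\le c_0n$. Let $\mathcal A$ be an event determined by $g$, of probability at least $2^{-a}p^{-2n}$. For every fixed set $L$ of at most $e^{\varepsilon^2m}$ points,*
$$\mathbf E\big[\mathbf 1_{\mathcal E}\,|L\cap G|\ \big|\ \mathcal A\big]\le M(d)+1 .$$

**Lemma 9.** *There are $c,C>0$ such that the following holds when $C\le t\le cn$ and $b\le ctn$. Let $\mathcal B$ be an event determined by $g'$, of probability at least $2^{-b}p^{-2n}$. Then at most $e^{\varepsilon^2m/4}$ points $x$ satisfy $\mathbf P(x\in G'\mid\mathcal B)\ge e^{-\varepsilon^2t}$.*

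The output must become a plausible solution for one player before it does for the other. Neither player can propose enough points for one of them to suit the other by chance.

**Theorem 10.** *There are $c,C>0$ such that, if $C\le t\le cn$, $a\le cn^2$ and $b\le ctn$, the output $x$ of every protocol satisfies*
$$\mathbf P(x\in G\cap G')\le(M(d)+2)\,e^{-\varepsilon^2t}+e^{-cn}.$$

For instance, suppose that the players must avoid all $m+t$ flats of a $k$-FLAT instance with probability $1/2$, where $m=\lceil\Delta n\rceil$, $C\le t\le cn$ and $b\le ctn$. If $\Delta<1$, Alice sends a flat of solutions of dimension $2t$, using $O(tn)$ bits, and Bob selects a point in it. If $1<\Delta<\Delta_k$, Theorem 10 forces
$$a\ge cn\min\{n,e^{ct}\}.$$
Both terms are needed, since she can send either her instance or $e^{O(t)}$ of her solutions.

## 6 Computational limits for elimination algorithms

A small group of constraints affects a linear system in few dimensions. This allows two players to simulate each call cheaply.

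**Lemma 11.** *Let Bob hold $t\le n$ of the constraints of an instance, and Alice the others. They can simulate an elimination algorithm of cost $W$, up to an error $(W/n)p^{-t}$ in total variation on every instance, with $a=O(tW)$ and $b=O(W)$. If only Solve calls are used, they can take $b=O(tW/n)$.*

A point of high value also has high value on a random group of $t$ constraints. Theorem 10 therefore applies, and gives the main result.

**Theorem 12.** *Let $m=\lceil\Delta n\rceil$. Let $P$ be the probability that an elimination algorithm of cost at most $W$ outputs a point of value at least $\varphi(n/m)+\varepsilon$. There is $c>0$ such that the following hold.*

1. *In the flat case, with Solve calls only and $n\le W\le cn^2/\log n$, we have $P\le\exp(-cn^2/W)$.*
2. *In the flat case, with all three kinds of calls and $W\le cn^{3/2}$, we have $P\le\exp(-c\sqrt n)$.*
3. *For every fixed prime and predicate, with all three kinds of calls and $W\le n^{1+\gamma/2}$, we have $P\le\exp(-c\sqrt n)$.*

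The value in all three statements is optimal, by Proposition 2. The budget in the first is optimal up to the logarithm. The probability bounds also cover restarts: in the first case, the best of $\exp(o(n^2/W))$ runs still fails.

Recall from [BE19] that $\Delta_k=\log(1/2)/\log(1-2^{-k})$, which exceeds $1$ for $k\ge2$. They show that for $\Delta<\Delta_k$, a uniform instance of $k$-FLAT is satisfiable with probability tending to $1$. They also show that its law is then at total variation distance $o(1)$ from the planted law, in which the flats are conditioned to avoid a uniform hidden point. Taking $\varepsilon=2^{-k-1}(1-1/\Delta)$ above gives the following.

**Corollary 13.** *Fix $k\ge2$ and let $m=\lceil\Delta n\rceil$. Under either the uniform or the planted distribution of $k$-FLAT, the following hold with probability tending to $1$.*

- *For $\Delta<1$, one Solve call of cost $O(n)$ finds a solution.*
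- *For $1<\Delta<\Delta_k$, solutions exist, but an elimination algorithm fails to find one if its cost is at most $cn^{3/2}$, or if it uses only Solve calls and its cost is at most $cn^2/\log n$.*

These results do not cover every polynomial-time use of linear algebra. An algorithm that forms a separate equation from each pair of constraints, or that uses the full lift to degree $k\ge2$, falls outside the model or its budget. The results also leave aside the detection problem of [BE19] above $\Delta_k$, where Alice could answer alone. Finally, Remark 1 fails for sparse constraints. It would be interesting to know whether the clusters of solutions of random $k$-SAT have a similar evasiveness threshold.

## A Technical proofs

**Proof of Proposition 2.** Let $w$ attain $\varphi(n/m)$, and let $U_r\subset\mathbb F_p^k$ be a flat of codimension $r$ on which $f$ has mean $f_r$. For each $r\ge1$, give type $r$ to $\lfloor(1-\varepsilon/4)w_rm\rfloor$ constraints, and give type $0$ to the others. The types $r_j$ satisfy
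$$\sum_jr_j\le(1-\varepsilon/4)n,\qquad\frac1m\sum_jf_{r_j}\ge\varphi(n/m)-\varepsilon/2 .$$
The conditions $g_j(x)\in U_{r_j}$ form a system of $\sum_jr_j$ independent uniform affine equations. It has full rank except with probability $p^{\sum_jr_j-n}$, and its solutions then form a flat of dimension at least $\varepsilon n/4$.

Condition on these equations. For each solution $x$, the values $g_j(x)$ are independent and uniform on the $U_{r_j}$. By Hoeffding's inequality, $x$ has value below $\varphi(n/m)-\varepsilon$ with probability at most $e^{-\varepsilon^2m/2}$. Apply this to the answer of the call, and to every point of a subflat of dimension $\lfloor cn\rfloor$ chosen from the equations alone. For the last statement, give every constraint type $1$. ∎

**Proof of Lemma 3.** Let $\zeta=\varepsilon/4$. Fix a $\zeta$-costly multiset $\Sigma$ in $\mathbb F_p^d$, a function $\rho$ for it, and an injective affine map $\iota:\mathbb F_p^d\to\mathbb F_p^n$. The maps $h_j=g_j\circ\iota$ are independent and uniform. If $\iota(\Sigma)\subset G$, then averaging over $\Sigma$, using (1) and the concavity of $\varphi$, gives
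$$\varphi(n/m)+4\zeta\le\varphi\Big(\frac1m\sum_j\rho(h_j)\Big)+\zeta .$$
Since $\varphi$ is nondecreasing and $1$-Lipschitz, this forces $\sum_j\rho(h_j)\ge n+3\zeta m$. By (2) and Markov's inequality, that event has probability at most $p^{-dn-2\zeta dm}$.

There are at most $p^{(d+1)n}$ choices of $\iota$ and $p^{Kd^2}$ choices of $\Sigma$. The probability of failure for a given $d$ is thus at most
$$p^{\,n+Kd^2-2\zeta dm}.$$
Take $d_0=4/(\zeta\Delta)$ and $c_0=\min\{1,\zeta\Delta/(4K)\}$. For $d_0\le d\le c_0n$, both $n$ and $Kd^2$ are at most $\zeta dm/2$. The bound is then at most $p^{-\zeta dm}\le p^{-2n}$. Summing over $d$ completes the proof. ∎

**Proof of Lemma 4.** Choose $\delta\in(0,1/2)$ with $4k\sqrt\delta\le\zeta$.

*Choice of a flat.* Let $F$ maximize $|S\cap F|/(\dim F+2)^{C_0}$ among flats, and identify it with $\mathbb F_2^d$. The maximum exceeds $1$, so $2^d>2^{C_0}$ and $d>C_0$. By maximality, a flat of dimension at most $(1-\delta)d$ contains at most a fraction
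$$\Big(\frac{(1-\delta)d+2}{d+2}\Big)^{C_0}\le(1-\delta/2)^{C_0}\le\delta/2$$
of $S\cap F$, when $C_0$ is large. We may also assume $d\ge1/\delta$.

*Sampling.* Let $\Sigma$ consist of $Kd$ independent uniform points of $S\cap F$, with $K\ge4/\delta$. We claim that, with positive probability,
$$\text{every flat of dimension at most }(1-\delta)d\text{ contains at most a fraction }\delta\text{ of }\Sigma.\tag{3}$$
If (3) fails, it fails for the affine hull of at most $d$ of the sampled points. There are at most $(eK)^d$ choices for their indices. Condition on these points, and suppose that their hull has dimension at most $(1-\delta)d$. The other points fall in the hull independently, each with probability at most $\delta/2$. At least $\delta Kd-d\ge3\delta Kd/4$ of them must do so, which has probability at most $e^{-\delta^2Kd/8}$. The claim follows when $K$ is large in terms of $\delta$. Fix a multiset $\Sigma$ satisfying (3).

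*Property (1).* Write $h=(y_1,\dots,y_k)$, where the $y_i$ are affine forms. Let $\Sigma_i$ be the part of $\Sigma$ on which $y_1=\dots=y_i=0$, and let $u_i=|\Sigma_i|/|\Sigma|$, so that $u_0=1$. Define
$$\beta_i=\begin{cases}(1-2u_i/u_{i-1})_+&\text{if }u_{i-1}\ge\sqrt\delta,\\0&\text{otherwise,}\end{cases}\qquad\rho(h)=\sum_{i=1}^k\beta_i .$$
Let $I$ be the largest $i\le k$ with $u_{i-1}\ge\sqrt\delta$. Then
$$2^Iu_I\ge\prod_{i\le I}(1-\beta_i)\ge1-\rho(h).$$
Either $I=k$ or $u_I<\sqrt\delta$. In both cases $u_k\ge2^{-k}(1-\rho(h))_+-\sqrt\delta$. The mean of $f\circ h$ on $\Sigma$ is $1-u_k$, so (1) holds.

*Property (2).* Condition on $y_1,\dots,y_{i-1}$, and suppose $u_{i-1}\ge\sqrt\delta$. Let $\ell=\lceil(1-\delta)d\rceil$, and draw $x_1,\dots,x_\ell$ independently and uniformly from $\Sigma_{i-1}$. Let $J$ count the draws that lie in the affine hull of the earlier ones. By (3), each draw does so with conditional probability at most $\delta/u_{i-1}\le\sqrt\delta$.

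Given the draws, the uniform form $y_i$ equals $1$ on all of them with probability $2^{J-\ell}$. If $v$ is the fraction of $\Sigma_{i-1}$ on which $y_i=1$, it follows that
$$\mathbf E\,(2v)^\ell=\mathbf E\,2^J\le(1+\sqrt\delta)^d .$$
Now $1+\beta_i=\max\{1,2v\}$, and $2^\beta\le1+\beta$ on $[0,1]$. Hence
$$\mathbf E\,2^{d\beta_i}\le2^{\delta d}\,\mathbf E(1+\beta_i)^\ell\le2^{\delta d+1}(1+\sqrt\delta)^d\le2^{4\sqrt\delta\,d}.$$
The final bound also holds when $u_{i-1}<\sqrt\delta$, since then $\beta_i=0$. Applying it successively for $i=k,\dots,1$ gives $\mathbf E\,2^{d\rho(h)}\le2^{\zeta d}$. ∎

**Proof of Lemma 5.** In this proof, norms and convolutions use counting measure, and implicit constants depend only on $p$. We use two published results. Each concerns a nonempty subset $S$ of a finite vector space over $\mathbb F_p$ and a number $Q\ge2$.

- *Balog–Szemerédi–Gowers* [TV06]. If $\|\mathbf 1_S*\mathbf 1_S\|_2^2\ge|S|^3/Q$, there is $S'\subset S$ with $|S'|\ge Q^{-O(1)}|S|$ and $|S'+S'|\le Q^{O(1)}|S'|$.
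- *Polynomial Freiman–Ruzsa* [GGMT24, Theorem 1.1]. If $|S+S|\le Q|S|$, then $S$ is covered by $Q^{O(1)}$ cosets of a subspace of size at most $|S|$.

*Flattening.* We first derive a standard consequence. There is $A\ge1$ such that, for every probability measure $\nu$ with $\|\nu*\nu\|_2\ge\|\nu\|_2/Q$, some flat $F$ satisfies
$$|F|\le Q^A\|\nu\|_2^{-2},\qquad\nu(F)\ge Q^{-A}.\tag{4}$$

Put $z=\|\nu\|_2^2$ and $\lambda=100Q^2$. Write $\nu=\nu_1+\nu_2+\nu_3$, where $\nu_1$ is the restriction to $\{\nu>\lambda z\}$ and $\nu_3$ is the restriction to $\{\nu<z/\lambda\}$. Then $\|\nu_1\|_1\le1/\lambda$ and $\|\nu_3\|_2^2\le z/\lambda$. We have $\nu*\nu\le\nu_2*\nu_2+2\nu*(\nu_1+\nu_3)$ pointwise, so Young's inequality gives
$$\|\nu_2*\nu_2\|_2\ge\sqrt z\,\Big(\frac1Q-\frac2\lambda-\frac2{\sqrt\lambda}\Big)\ge\frac{\sqrt z}{2Q}.$$
Let $S$ be the support of $\nu_2$. Then $|S|\le\lambda/z$ and $\nu_2\le\lambda z\mathbf 1_S$. Therefore
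$$|S|^3\ge\|\mathbf 1_S*\mathbf 1_S\|_2^2\ge Q^{-O(1)}z^{-3}\ge Q^{-O(1)}|S|^3 .$$
In particular $|S|\ge Q^{-O(1)}/z$. The two cited results give a flat of size at most $|S|$ that contains $Q^{-O(1)}|S|$ points of $S$. Each of these points has mass at least $z/\lambda$, which proves (4).

*One step.* Set $\eta=1/(2A)$ and $\kappa'=\kappa+\eta\kappa(1-\kappa)$. Let $\nu$ be a $\kappa$-spread law on $\mathbb F_p^j$, and write
$$\|\nu\|_2^2=p^{-H},\qquad\|\nu*\nu\|_2^2=p^{-H-u}.$$
Then $\kappa j\le H\le j$ and $u\ge0$. Apply (4) with $Q=p^{u+1}$. Since $\nu$ is $\kappa$-spread,
$$\kappa\big(j-H-A(u+1)\big)\le\kappa\,\mathrm{codim}F\le A(u+1).$$
Thus $u+1\ge\eta\kappa(j-H)$. The quantity $H+\eta\kappa(j-H)$ increases with $H$, so $H+u\ge\kappa'j-1$. In other words, $\|\nu*\nu\|_2^2\le p^{1-\kappa'j}$.

A product of two $\kappa$-spread laws is $\kappa$-spread. Indeed, the codimension of a flat in a product space is the codimension of its projection to the first factor, plus that of any of its nonempty fibers. Apply the last bound to $\nu^{\otimes i}$, take $i$-th roots and let $i\to\infty$. This removes the factor $p$, and gives
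$$\|\nu*\nu*\nu*\nu\|_\infty\le\|\nu*\nu\|_2^2\le p^{-\kappa'j}.$$
Every flat of codimension $j$ is a fiber of a linear surjection onto $\mathbb F_p^j$, and the image of $X$ under this surjection is $\kappa$-spread. So the sum of four independent copies of $X$ is $\kappa'$-spread.

*Iteration.* One step multiplies $\kappa/(1-\kappa)$ by $(1+\eta-\eta\kappa)/(1-\eta\kappa)\ge1+\eta$. After $i=\lceil\log(1/(\kappa\delta))/\log(1+\eta)\rceil$ steps, this ratio is at least $1/\delta$, so the parameter is at least $1-\delta$. The lemma follows with $r=4^i$ and $B=\log4/\log(1+\eta)$. ∎

**Proof of Lemma 6.** Choose $\delta\in(0,1)$ with $2p^k\delta\le\zeta$ and $3k\delta\le\zeta$.

*Choice of a flat.* Let $F$ maximize $|S\cap F|\,p^{-C_0(\dim F+2)^{1-\gamma}}$, and identify it with $\mathbb F_p^d$. As before, $d>C_0$. Let $X$ be uniform on $S\cap F$. For $0\le j\le d$ and $C_0\ge4$, concavity gives
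$$C_0\big((d+2)^{1-\gamma}-(d+2-j)^{1-\gamma}\big)\ge C_0(1-\gamma)(d+2)^{-\gamma}j\ge d^{-\gamma}j .$$
By maximality of $F$, the variable $X$ is $d^{-\gamma}$-spread.

*Large Fourier coefficients.* By Lemma 5, a sum of $r\le(2/\delta)^B\sqrt d$ copies of $X$ takes each value with probability at most $p^{-(1-\delta)d}$. With $\widehat X(\xi)=\mathbf E\,e^{2\pi i\,\xi\cdot X/p}$, Parseval's identity gives
$$\sum_\xi|\widehat X(\xi)|^{2r}\le p^{\delta d}.$$
Hence the set $\Gamma=\{\xi:|\widehat X(\xi)|\ge\delta\}$ has size at most $\delta^{-2r}p^{\delta d}\le p^{2\delta d}$, when $C_0$ is large.

Let $\Sigma$ consist of $Kd$ independent copies of $X$. By Hoeffding's inequality, all its empirical Fourier coefficients are within $\delta$ of those of $X$, except with probability $4p^de^{-\delta^2Kd/4}$. This is less than $1$ when $K$ is large in terms of $\delta$ and $p$. Fix such a $\Sigma$. Its coefficients outside $\Gamma$ have modulus at most $2\delta$.

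*Property (1).* For $h(x)=Tx+y_0$, let $\Lambda$ be the span of $\{\alpha\in\mathbb F_p^k:T^\top\alpha\in\Gamma\}$, and let $\rho(h)=\dim\Lambda$. Expand $f$ in characters. The terms indexed by $\Lambda$ sum to the average of $f$ over the cosets of $\Lambda^\perp$. These cosets have codimension $\rho(h)$, so this average is everywhere at most $f_{\rho(h)}\le\varphi(\rho(h))$. Each remaining term has a coefficient of modulus at most $1$, and so contributes at most $2\delta$ to the mean of $f\circ h$ on $\Sigma$. There are at most $p^k$ such terms, which proves (1).

*Property (2).* For linearly independent $\alpha_1,\dots,\alpha_i$ and uniform $T$, the vectors $T^\top\alpha_1,\dots,T^\top\alpha_i$ are independent and uniform. Thus $\mathbf P(\rho(h)\ge i)\le p^{ki-(1-2\delta)di}$. When $C_0$ is large, it follows that
$$\mathbf E\,p^{d\rho(h)}\le(k+1)\,p^{k^2+2k\delta d}\le p^{\zeta d}.\qquad∎$$

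**Proof of Lemma 8.** Since $\varphi\ge f_0$, Remark 1 shows that $L\cap G$ contains $d+2$ affinely independent points with probability at most
$$\big(|L|e^{-2\varepsilon^2m}\big)^{d+2}\le e^{-\varepsilon^2md}\le2^{-a}p^{-3n}.$$
Given $\mathcal A$, this event has probability at most $p^{-n}$. As $|L|\le p^n$, it contributes at most $1$ to the expectation. Outside this event, $L\cap G$ lies in a flat of dimension at most $d$, so on $\mathcal E$ it has at most $M(d)$ points. ∎

**Proof of Lemma 9.** Let $L$ be the set of these points, and suppose $|L|>e^{\varepsilon^2m/4}$. Put
$$q=e^{-2\varepsilon^2t},\qquad\ell=\Big\lfloor\frac{\varepsilon^2m}{8\log p}\Big\rfloor,\qquad Y=\frac{|L\cap G'|}{|L|}.$$
For small $c$ we have $t\le m/16$, and so $p^\ell/|L|\le q$.

The moment $\mathbf E\,Y^\ell$ is the probability that $\ell$ independent uniform points of $L$ all lie in $G'$. Let $J$ count the draws that lie in the affine hull of the earlier ones. Each does so with conditional probability at most $p^\ell/|L|\le q$. By Remark 1, applied to $g'$,
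$$\mathbf E\,Y^\ell\le\mathbf E\,q^{\ell-J}\le(2q)^\ell .$$
The definition of $L$ and Jensen's inequality now give
$$e^{-\varepsilon^2t}\le\mathbf E[Y\mid\mathcal B]\le\Big(\frac{\mathbf E\,Y^\ell}{\mathbf P(\mathcal B)}\Big)^{1/\ell}\le2q\,(2^bp^{2n})^{1/\ell}.$$
Hence $\varepsilon^2t\le\log2+(ctn+2n\log p)/\ell$. Since $n/\ell$ is bounded, this is false when $c$ is small and $t\ge C$ is large. ∎

**Proof of Theorem 10.** Take $c$ small enough that $d\le c_0n$ and that Lemma 9 applies. By fixing the coins, we may assume that the protocol is a deterministic binary tree. We ignore nodes that are never reached. The inputs that reach a node $v$ form a product $\mathcal A_v\times\mathcal B_v$, whose probability we denote by $\pi_v$. Each bit changes only one of the two factors, and $\sum_v\pi_v\le a+b+1$.

*Typical nodes.* Call $v$ typical if $\mathbf P(\mathcal A_v)\ge2^{-a}p^{-2n}$ and $\mathbf P(\mathcal B_v)\ge2^{-b}p^{-2n}$. Ancestors of typical nodes are typical. For fixed $g'$, at most $2^a$ leaves can be reached, so the final leaf violates the first condition with probability at most $p^{-2n}$. The same holds for the second condition. The final leaf is thus typical except with probability $2p^{-2n}$.

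*Lists.* Put $\tau=e^{-\varepsilon^2m/2}$ and $\sigma=e^{-\varepsilon^2t}$, and define
$$\alpha_v(x)=\mathbf P(\mathcal E,\ x\in G\mid\mathcal A_v),\qquad L_v=\{x:\alpha_v(x)\ge\tau\},$$
$$\beta_v(x)=\mathbf P(x\in G'\mid\mathcal B_v),\qquad L'_v=\{x:\beta_v(x)\ge\sigma\}.$$
By Remark 1, both lists are empty at the root. At a typical node,
$$|L_v|\le(M(d)+1)/\tau,\qquad|L'_v|\le e^{\varepsilon^2m/4}.\tag{5}$$
The second bound is Lemma 9. If the first failed, we could take a subset of $L_v$ of size $\lfloor(M(d)+1)/\tau\rfloor+1$. This size is at most $e^{\varepsilon^2m}$, because $M(d)=e^{o(n)}$. The sum of $\alpha_v$ over the subset would exceed $M(d)+1$, contradicting Lemma 8.

Say that $x$ *appears* at $v$ if $v$ is typical, $x\in L_v\cup L'_v$, and $x$ belongs to neither list at any proper ancestor of $v$. Only one list changes at each step, so $x$ then belongs to exactly one of the two. Let $R_v\subset L_v$ and $R'_v\subset L'_v$ be the sets of points that appear at $v$. We have $\beta_v<\sigma$ on $R_v$ and $\alpha_v<\tau$ on $R'_v$.

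*Success probability.* Suppose that the protocol succeeds, that $\mathcal E$ holds, and that the final leaf $v$ is typical. Let $x_v$ be its output. The case $x_v\notin L_v$ has probability at most $\tau$, by the definition of $L_v$. In the other case, $x_v$ has appeared at some node of the path. The inputs are independent given that a node is reached, so this case has probability at most
$$\sum_v\pi_v\sum_{x\in R_v\cup R'_v}\alpha_v(x)\beta_v(x)\ \le\ \sigma\sum_v\pi_v\sum_{x\in R_v}\alpha_v(x)+\tau\sum_v\pi_v|R'_v| .\tag{6}$$
By (5), the last term is at most $(a+b+1)e^{-\varepsilon^2m/4}$.

For the first term, let $R$ be the union of the sets $R_v$ along the path followed by the protocol. These sets are disjoint, so
$$\sum_v\pi_v\sum_{x\in R_v}\alpha_v(x)=\mathbf E\big[\mathbf 1_{\mathcal E}\,|R\cap G|\big].$$
The set $R$ is determined by the final leaf, and $|R|\le(a+b+1)(M(d)+1)/\tau\le e^{\varepsilon^2m}$. Given a typical leaf, Lemma 8 bounds the conditional expectation by $M(d)+1$. The other leaves contribute at most $2p^{-2n}\cdot p^n\le1$. The first term on the right of (6) is therefore at most $(M(d)+2)\sigma$.

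All the remaining terms, together with $\mathbf P(\mathcal E^c)\le p^{-n}$, sum to at most $e^{-cn}$. ∎

**Proof of Lemma 11.** The algorithm's coins are public. Both players will learn the answer to each call, so both know what the next call is. For a call with parameters $N$ and $s$, put $u=(s+1)t$.

*Solve.* Let $E$ be the set of solutions of Alice's equations and those of the algorithm. If $E$ is empty, Alice says so. Otherwise she sends a uniform point $z_0\in E$ and independent uniform vectors $v_1,\dots,v_u$ of the direction space of $E$. Bob sends a uniformly random $w\in\mathbb F_p^u$ such that $z_0+\sum_iw_iv_i$ satisfies his equations, or says that there is none. This point is the answer.

Bob's equations define an affine map $\psi:E\to\mathbb F_p^{st}$, whose zeros are the solutions of the whole system. Let $\psi_0$ be its linear part. The vectors $\psi_0(v_i)$ are independent and uniform in the range of $\psi_0$, so they span it except with probability $p^{st-u}=p^{-t}$. Condition on vectors $v_i$ for which they do. Bob then finds some $w$ exactly when the system has a solution. Translating $z_0$ by an element of $\ker\psi_0$ changes neither its law nor the set of admissible $w$. The law of the answer is thus invariant under $\ker\psi_0$, so it is uniform on the solutions. Alice sends $O(tsN)$ bits and Bob sends $O(ts)$ bits.

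*Combine.* Let $S$ be the span of Alice's vectors. For a choice $w\in\mathbb F_p^{st}$ of Bob's coefficients, the residual is the target minus his combination. Call $w$ valid if its residual lies in $S$. Every valid $w$ has the same number of completions by Alice, and the others have none.

Alice sends $u$ independent uniform linear forms that vanish on $S$. Except with probability $p^{st-u}=p^{-t}$, the valid $w$ are exactly those whose residual is annihilated by all these forms. Bob sends a uniformly random such $w$ with its residual, or says that there is none. Alice then sends a uniformly random completion. She sends $O(tsN+sm)$ bits and he sends $O(ts+N)$ bits.

*Add.* Each player sends a partial sum, using $O(N)$ bits.

Over the whole execution, $\sum s\le W/n$ and $\sum sN\le W$. In particular there are at most $W/n$ calls. If a simulation error would lead to exceeding the budget, the players stop and output a fixed point. Summing the errors and the message lengths gives the result. ∎

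**Proof of Theorem 12.** We prove the statement with $2\varepsilon$ in place of $\varepsilon$. Let $x$ be the output, and let $T$ be an independent uniform subset of $t$ indices. Write $g_T$ and $g_{T^c}$ for the two parts of the instance. Suppose that $\mathrm{val}_g(x)\ge\varphi(n/m)+2\varepsilon$.

If $t/n$ is at most a small enough constant, then $m-t\ge\Delta n/2$, and since $\varphi$ is $1$-Lipschitz,
$$\mathrm{val}_{g_{T^c}}(x)\ge\mathrm{val}_g(x)-t/m\ge\varphi\big(n/(m-t)\big)+\varepsilon .$$
By Hoeffding's inequality for sampling without replacement, $\mathrm{val}_{g_T}(x)\ge f_0+\varepsilon$ except with probability $e^{-2\varepsilon^2t}$. So there is a fixed $T$ for which both inequalities hold with probability at least $P-e^{-2\varepsilon^2t}$.

Give $g_{T^c}$ to Alice and $g_T$ to Bob, and apply Lemma 11. Whenever the hypotheses of Theorem 10 hold, we obtain
$$P\le(M(d)+3)\,e^{-\varepsilon^2t}+(W/n)\,p^{-t}+e^{-\Omega(n)},\qquad d=O(1+tW/n).\tag{7}$$
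It remains to choose $t$.

1. Take $t=\lfloor c_1n^2/W\rfloor$, with $c_1$ a small constant. Then $t\le c_1n$, $a=O(c_1n^2)$ and $b=O(c_1n)$. If $c$ is small in terms of $c_1$, then $t$ is at least a large multiple of $\log n$, and Theorem 10 applies. Since $M(d)\le(n+2)^{C_0}$, (7) gives $P\le e^{-\Omega(t)}$.
2. Take $t=\lceil\sqrt n\rceil$. Then $a=O(cn^2)$ and $b=O(ctn)$, so Theorem 10 applies when $c$ is small. Again $M(d)$ is polynomial in $n$, and (7) gives $P\le e^{-\Omega(\sqrt n)}$.
3. Take $t=\lceil\sqrt n\rceil$. Since $\gamma<1$, we have $a=o(n^2)$ and $b=o(tn)$. Moreover $d=O(n^{(1+\gamma)/2})$, so
$$\log M(d)=O\big(n^{(1-\gamma^2)/2}\big)=o(t),$$
and (7) gives $P\le e^{-\Omega(\sqrt n)}$. ∎
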